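# Effects of Depth in Maximum-and-Concatenation Networks: A Counterexample and Two Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on Maximum-and-Concatenation Networks (MCN), due to Xie et al. (2020), states that every local minimum of an $(l+1)$-layer MCN is at least as good as the global minimum of an $l$-layer MCN. We show that *this theorem is false as stated*, so it has no proof at full strength. Three samples and the squared loss give a counterexample for every $l\ge2$, all widths and all continuous activations. We then give short proofs of both conclusions of the theorem in two corrected settings. In the first, the network and objective are unchanged and the inputs are affinely independent; for ReLU activations, *this condition is also necessary*. In the second, the inputs are arbitrary distinct points, and the last exponential skip connection has learnable, penalized output weights.

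## 1 Introduction

A deep neural network (DNN) $f_\theta$ is trained by solving
$$
\min_\theta\; L(\theta):=\frac1n\sum_{i=1}^n\ell(f_\theta(x_i),y_i).
$$
Even for a convex loss $\ell$, this problem can have *bad local minima*. Xie et al. (2020) proposed MCN as a remedy. According to their Theorem 1, adding a single MCN layer makes every local minimum as good as the best network of the previous depth. The known guarantees of this kind have the following limitations:

- Liang et al. (2018a) and Kawaguchi & Kaelbling (2020) remove bad local minima with exponential neurons, but they need a regularizer.
- Shamir (2018) and Kawaguchi & Bengio (2019) need no regularizer, but they compare a residual network only with linear or basis-function models.
- The MCN theorem has neither limitation. However, its proof, which combines an infinite Taylor expansion, a result on symmetric tensors and polynomial interpolation, contains an invalid step (Section 3.4).

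Our aim was a simpler proof of the MCN theorem. That aim cannot be met for the statement as published, so we determine what can be proved instead. Our contributions are as follows:

- We refute the theorem (Theorem 1). On an open set of parameters an MCN is convex along three collinear inputs, and so it cannot move toward concave targets.
- We prove both of its conclusions for the unmodified MCN when the inputs are affinely independent (Theorem 2). The proof is one induction followed by one first derivative. For ReLU, no weaker condition on the inputs suffices (Theorem 3).
- We prove both conclusions for all distinct inputs after adding a regularizer (Theorem 4). This adapts the theorem of Kawaguchi & Kaelbling (2020), with a proof reduced to a rescaling, one first derivative and a Vandermonde matrix.

No proof below relies on a result from these papers.

## 2 Model and Setting

### 2.1 Maximum-and-Concatenation Networks

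For an input $x_0\in\mathbb R^{d_x}$, the $k$-th layer of an MCN with exponential skip connections outputs
$$
x_k=\big[\mathcal L_k(x_{k-1});\ \exp(\tilde{\mathcal A}_k(x_0))+\mathcal M_k\big],\qquad
\mathcal M_k=\max\{\mathcal W_k(x_{k-1}),\ \sigma_k(\mathcal A_k(x_{\hat k}))\}.\tag{1}
$$
Here $[\,\cdot\,;\cdot\,]$ stacks an *upper block* of dimension $d_{\mathcal L}\ge1$ on a *lower block* of dimension $d_k-d_{\mathcal L}\ge1$. The wiring fixes an index $\hat k\in\{0,\dots,k-1\}$ for each $k$. The functions $\exp$, $\max$ and $\sigma_k$ act element-wise, and each $\sigma_k$ is continuous.

The learnable operators $\mathcal L_k,\mathcal W_k,\mathcal A_k,\tilde{\mathcal A}_k$ are affine, and $\theta_k$ collects the parameters of the first $k$ layers. Xie et al. drop the biases in their proof, so Theorems 1 and 2 also treat the bias-free model.

### 2.2 Setting

The training inputs $x_1,\dots,x_n$ are distinct, and $x_{k,i}$ is the output of layer $k$ on the $i$-th input. The objective of an $l$-layer MCN is
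$$
L(\theta_l)=\frac1n\sum_{i=1}^n f_i(x_{l,i}),\qquad f_i(z):=\ell(\Psi z,y_i),\tag{2}
$$
where $\ell(\cdot,y)$ is differentiable and convex, and $\Psi$ is a fixed linear injection. The statement of Xie et al. says only "injection", but their introduction and proof treat $\Psi$ as linear. A linear counterexample refutes either reading. Local minima need not be strict.

Throughout, $d_{l+1}=d_l$. Theorem 1 of Xie et al. asserts that the following always holds.

**Depth property.** *For every local minimum $\theta^*_{l+1}$ of the $(l+1)$-layer MCN and every parameter $\theta'_l$ of the $l$-layer MCN,*
$$
L(\theta^*_{l+1})\le L(\theta'_l).\tag{3}
$$
*The inequality is strict if $\ell$ is strongly convex and $x^*_{l+1,i}\ne x'_{l,i}$ for some $i$.*

They take $\theta_l'$ to be a global minimum, as it will be in our Theorem 1. Allowing every $\theta'_l$ also covers an infimum that is not attained.

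Both of our positive results go through the following observation.

**Claim A.** *Let $g_i:=\nabla f_i(x^*_{l+1,i})$. If $g_1=\dots=g_n=0$, then both conclusions of the depth property hold at $\theta^*_{l+1}$.*

*Proof.* Each $f_i$ is convex, so $x^*_{l+1,i}$ minimizes it and $f_i(x^*_{l+1,i})\le f_i(x'_{l,i})$. Summing gives (3). If $\ell$ is strongly convex, then $f_i$ is strictly convex because $\Psi$ is injective. Its minimizer is then unique, which gives strictness. ∎

## 3 Main Results

This section states and discusses the results. Complete proofs are in Appendix A.

### 3.1 Effects of Depth

We first show that no amount of depth or width yields the depth property.

**Theorem 1 (Failure of the Depth Property).** *Fix $l\ge2$ and any widths, wiring, continuous activations and linear injection $\Psi$. Take the squared loss and the inputs $(-1,1),(0,1),(1,1)\in\mathbb R^2$. There are targets and a local minimum $\theta^*_{l+1}$ such that*
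$$
L(\theta^*_{l+1})>0=\min_{\theta'_l}L(\theta'_l).
$$
*This holds with or without biases. If all layers share one width and one activation, then the targets and the value $L(\theta^*_{l+1})$ do not depend on $l$.*

No maximum in (1) is tied at this local minimum, and the objective is smooth near it. The failure is therefore not caused by non-differentiability.

**Remark 1**: The last sentence of Theorem 1 also refutes Corollaries 4.1 and 4.2 and Theorem 5 of Xie et al., which say that the loss at all local minima tends to zero with depth. The latter two concern an MCN appended to an existing network. Take that network to be one affine layer, frozen or trainable, set to the identity. The proof of local minimality is then unchanged.

### 3.2 Effects of the Inputs

The inputs in Theorem 1 are collinear. The depth property is restored when the inputs satisfy no affine relation.

**Condition 1.** *The vectors $[x_1;1],\dots,[x_n;1]$ are linearly independent. For the bias-free model, $x_1,\dots,x_n$ are linearly independent.*

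**Theorem 2 (Sufficiency).** *Under Condition 1, every local minimum of the $(l+1)$-layer MCN satisfies $g_1=\dots=g_n=0$. Hence the depth property holds for every $l\ge1$ and all widths, wirings and continuous activations.*

No rank assumption is made on the weights. Each half of the architecture supplies one step of the proof. The skip connection lets the lower block move freely. The concatenation makes each layer wider than the next upper block, so every $\mathcal L_k$ with $k\ge2$ has a kernel along which the previous layer can move.

Condition 1 forces $n\le d_x+1$, which is restrictive. For ReLU, however, it cannot be weakened.

**Theorem 3 (Necessity).** *Fix $l\ge1$ and any widths, wiring and linear injection $\Psi$. Let the MCN have biases and ReLU activations. If the inputs violate Condition 1, then there are targets for which (3) fails with the squared loss.*

Thus *a ReLU MCN has the depth property for all targets and all differentiable convex losses if and only if its inputs are affinely independent.*

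### 3.3 No Bad Local Minima

To cover all distinct inputs, one must change the model or the objective. We change only the last layer, to
$$
x_{l+1}=[\mathcal L_{l+1}(x_l);\ \mathcal M_{l+1}]+B\exp(\tilde{\mathcal A}_{l+1}(x_0)),\tag{4}
$$
where $\tilde{\mathcal A}_{l+1}:\mathbb R^{d_x}\to\mathbb R^m$ is affine, $m\ge1$, and $B\in\mathbb R^{d_{l+1}\times m}$ is learnable. The original layer (1) has $B$ frozen at $[0;I]$.

**Theorem 4 (Penalized Skip Connection).** *Let the last layer be (4), and let $\lambda>0$. For any distinct inputs, every local minimum of $L+\lambda\|B\|_F^2$ satisfies $B=0$ and $g_1=\dots=g_n=0$. Hence both conclusions of the depth property hold at every such local minimum.*

**Remark 2**: Theorem 4 does not assert that a local minimum exists. If the network with $B=0$ cannot minimize all the $f_i$ at once, there is none. Descent may also drive the parameters to infinity, as it can in the earlier results of this type (Kawaguchi & Kaelbling, 2020; Sohl-Dickstein & Kawaguchi, 2019).

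### 3.4 Discussions

The original proof fails at its Claim 2. That claim says that, at a local minimum,
$$
\sum_{i=1}^n \exp\big(\tilde{\mathcal A}_{l+1}(x_i)\big)_j\,(g_i)_j\,(w^\top x_i)^t=0\tag{5}
$$
for every lower coordinate $j$, unit vector $w$ and order $t$. Its derivation perturbs $\tilde{\mathcal A}_{l+1}$ by $\Delta$ and discards an $O(\|\Delta\|^2)$ remainder of the loss. It then sets the remaining Taylor coefficients of all orders to zero. This is valid only at first order, since the discarded remainder can be as large as the terms with $t\ge2$. Section 4 gives an instance where (5) is false for $t=2$.

Theorem 4 avoids the problem because the penalty forces $B=0$. Moving $\tilde{\mathcal A}_{l+1}$ then leaves the loss exactly unchanged, so there is no remainder.

The original proof also uses surjectivity of $\Psi$ on the lower block, although the statement assumes injectivity. Changing that hypothesis does not save the theorem: our counterexample also works when $\Psi$ is the projection onto the lower block (Appendix A.1).

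## 4 An Explicit Instance

The smallest case of Theorem 1 can be checked by hand. Take $l=2$, $d_{\mathcal L}=1$, all widths $2$, ReLU, $\Psi=I$ and no biases. The inputs $(-1,1),(0,1),(1,1)$ have targets $(3,3),(6,6),(3,3)$. Operators not listed below are zero.

| | Three-layer local minimum | Two-layer global minimum |
|---|---|---|
| Layer 1 | $\mathcal L_1=(0,4)$, $\mathcal W_1=(0,3)$ | $\mathcal L_1=(0,1)$, $\mathcal W_1=(-9,13)$, $\tilde{\mathcal A}_1=(\ln2,\ln12)$ |
| Layer 2 | $\mathcal L_2=(\frac12,\frac12)$, $\mathcal W_2=(\frac38,\frac38)$ | $\mathcal L_2=(31,-1)$, $\mathcal W_2=(30,-1)$ |
| Layer 3 | same as layer 2 | none |
| Outputs | $(4,4),(4,4),(4,4)$ | $(3,3),(6,6),(3,3)$ |
| Loss | $4$ | $0$ |

Near the three-layer point, each output coordinate is a convex sequence along the three inputs. The convex sequence closest to $(3,6,3)$ is $(4,4,4)$, so the point is a local minimum. Its lower gradient coordinates are $2,-4,2$. For $w=(1,0)$ and $t=2$, the left side of (5) therefore equals $4$.

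## 5 Conclusion

Adding a layer to an MCN does not in general make its local minima as good as the best shallower network. The guarantee holds for affinely independent inputs, and for ReLU it holds for all targets only in that case. For arbitrary distinct inputs it can be recovered by penalizing the output weights of the exponential skip connection. Both positive results need only first derivatives and linear algebra. We have not examined the approximation and generalization theorems of Xie et al.

## A Appendix

### A.1 Proof of Theorem 1

Write the inputs as $(s,1)$ with $s\in\{-1,0,1\}$, and regard each layer output as a function of $s$. Define
$$
\rho(-1)=\rho(1)=-1,\quad\rho(0)=2,\qquad Dz:=z(-1)-2z(0)+z(1)=-\sum_s\rho(s)z(s).
$$
Vector inequalities are entry-wise, and $\mathbf 1$ is the all-ones vector. Choose $u$ such that
$$
\Psi^\top\Psi u\ge0,\qquad\Psi u\ne0,\qquad\|u\|_\infty\le1.
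$$
A small positive multiple of $(\Psi^\top\Psi)^{-1}\mathbf 1$ works. Nothing else about the linear map $\Psi$ will be used, so the projection onto the lower block is also covered, with $u=\mathbf 1$.

Fix $C>3+\max_k|\sigma_k(0)|$ and take the targets $y(s)=\Psi(C\mathbf 1+\rho(s)u)$. Expanding the squares shows that a network with last-layer output $z(s)$ has
$$
3L=\sum_s\|\Psi(z(s)-C\mathbf 1)\|^2+2(\Psi^\top\Psi u)^\top Dz+6\|\Psi u\|^2.\tag{6}
$$
All biases are zero at the two parameter points constructed below.

**A bad local minimum with $l+1$ layers.** Set $\tilde{\mathcal A}_k=\mathcal A_k=0$ for all $k$. Let every row of $\mathcal L_1$ be $(0,C)$ and every row of $\mathcal W_1$ be $(0,C-1)$. For $k\ge2$, let all entries of $\mathcal L_k$ be $1/d_{k-1}$ and all entries of $\mathcal W_k$ be $(C-1)/(Cd_{k-1})$. Since $C-1>\sigma_k(0)$, every layer outputs $C\mathbf 1$. By (6), the loss is $2\|\Psi u\|^2>0$.

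By continuity, two facts persist under all small changes of weights and biases:

- the branch $\mathcal W_k$ strictly wins every maximum on the three inputs;
- the weight matrices $L_k,W_k$ of $\mathcal L_k,\mathcal W_k$ have positive entries for $k\ge2$.

Since $D$ is linear and annihilates constants, the first fact gives
$$
Dx_k=\big[L_k\,Dx_{k-1};\ D\exp(\tilde{\mathcal A}_k(x_0))+W_k\,Dx_{k-1}\big].
$$
We have $Dx_0=0$, and $D\exp(\tilde{\mathcal A}_k(x_0))\ge0$ by convexity of $\exp$. The second fact then gives $Dx_k\ge0$ for all $k$, by induction. By (6), $L\ge2\|\Psi u\|^2$ throughout the neighborhood, so the point is a local minimum.

**An exact fit with $l$ layers.** Set $\mathcal A_1=0$. Let every row of $\mathcal L_1$, $\tilde{\mathcal A}_1$ and $\mathcal W_1$ be $(0,1)$, $(\ln2,\ln12)$ and $(-9,C+9)$, respectively. The branch $\mathcal W_1$ is at least $C$, so it wins. Thus the upper coordinates of the first layer equal $1$, and its lower coordinates equal
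$$
12\cdot2^s-9s+C+9=C+23-\rho(s),\qquad s\in\{-1,0,1\}.
$$
These coordinates span the functions $1$ and $\rho$.

Suppose the coordinates of layer $k-1$ span $1$ and $\rho$, and set $\tilde{\mathcal A}_k=\mathcal A_k=0$. Layer $k$ then outputs $[L_kx_{k-1};\ \mathbf 1+W_kx_{k-1}]$ whenever $W_kx_{k-1}\ge(C-3)\mathbf 1$. It can therefore output any functions in the span of $1$ and $\rho$, provided the lower ones are at least $C-2$. Let layers $2,\dots,l-1$ repeat the coordinates $1$ and $C+23-\rho$, and let layer $l$ output $C\mathbf 1+\rho u$. The loss is zero.

With a common width and activation, $u$ and $C$ do not depend on $l$. This proves the last assertion. ∎

### A.2 Proof of Theorem 2

Let $X_k=[x_{k,1},\dots,x_{k,n}]$, and let $\bar X_k$ be $X_k$ with a row of ones appended. In the bias-free model, put $\bar X_k=X_k$. Identifying each operator with its matrix, bias included, we can write (1) as
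$$
X_k=\big[\mathcal L_k\bar X_{k-1};\ \exp(\tilde{\mathcal A}_k\bar X_0)+M_k\big],
$$
where $M_k$ collects the values of $\mathcal M_k$. By Condition 1, there is a matrix $P$ with $P\bar X_0=I_n$. Stars denote values at the local minimum.

**Claim B.** *Fix a nonzero $r\in\mathbb R^n$. For every $k\ge1$, every $v\in\mathbb R^{d_k}$ and every neighborhood $N$ of $\theta_k^*$, there is $c\in\mathbb R^n$ with $c^\top r>0$ such that each matrix*
$$
X_k^*+t\,vc^\top,\qquad|t|\le1,
$$
*is the value of $X_k$ at some $\theta_k\in N$.*

*Proof.* We use induction on $k$.

*Earlier layers.* We first find $\theta_{k-1}$, arbitrarily close to $\theta^*_{k-1}$, such that
$$
\mathcal L_k^*\bar X_{k-1}=\mathcal L_k^*\bar X^*_{k-1}\qquad\text{and}\qquad h:=\bar X_{k-1}r\ne0.\tag{7}
$$
For $k=1$ there is nothing to choose, and $\bar X_0r\neq0$ by Condition 1. For $k\ge2$, the linear part of $\mathcal L_k^*$ annihilates some $w\ne0$, because $d_{k-1}>d_{\mathcal L}$. By the induction hypothesis, any neighborhood of $\theta^*_{k-1}$ realizes the matrices $X_{k-1}=X^*_{k-1}+\tau w\tilde c^\top$, $|\tau|\le1$, for some $\tilde c$ with $\tilde c^\top r>0$. All of them satisfy the equality in (7). Moreover, $X_{k-1}r=X^*_{k-1}r+\tau(\tilde c^\top r)w$ vanishes for at most one $\tau$. Choose any other $\tau$.

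*Upper block.* For $\varepsilon>0$, put $c=\varepsilon\bar X_{k-1}^\top h$, so that $c^\top r=\varepsilon\|h\|^2>0$. Split $v=[v';v'']$ into blocks and set $\mathcal L_k=\mathcal L_k^*+t\varepsilon v'h^\top$. By (7), the upper block of $X_k-X_k^*$ is $tv'c^\top$.

*Lower block.* Keep $\mathcal W_k$ and $\mathcal A_k$ unchanged, and set
$$
E=\exp(\tilde{\mathcal A}_k^*\bar X_0)+M_k^*-M_k+tv''c^\top,\qquad
\tilde{\mathcal A}_k=\tilde{\mathcal A}_k^*+(\ln E-\tilde{\mathcal A}^*_k\bar X_0)P.
$$
As $\theta_{k-1}\to\theta^*_{k-1}$ and $\varepsilon\to0$, the matrix $E$ tends to $\exp(\tilde{\mathcal A}_k^*\bar X_0)$ uniformly in $|t|\le1$. So, for close enough choices, the entry-wise logarithm is defined and $\theta_k\in N$ for all $|t|\le1$. Since $\tilde{\mathcal A}_k\bar X_0=\ln E$, the lower block of $X_k-X_k^*$ is $tv''c^\top$. ∎

Now suppose that some $g_j\ne0$. Apply Claim B with $k=l+1$, $v=g_j$ and $r_i=g_i^\top v$, taking for $N$ a neighborhood on which $\theta^*_{l+1}$ minimizes $L$. Note that $r_j>0$. The function
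$$
t\mapsto\sum_i f_i(x^*_{l+1,i}+tc_iv)
$$
is then minimized over $[-1,1]$ at $t=0$. But its derivative there is $c^\top r>0$, a contradiction. Hence all $g_i$ vanish, and Claim A applies. ∎

### A.3 Proof of Theorem 3

We use the classical linear independence of exponentials.

**Claim C.** *Let $x_1,\dots,x_n$ be distinct, and let $q_1,\dots,q_n$ be scalars or vectors. If $\sum_ie^{a^\top x_i}q_i=0$ for all $a$ in a nonempty open set, then all $q_i=0$.*

*Proof.* Fix $a$ in the set. Choose $w$ such that the numbers $w^\top x_i$ are distinct, and scale it so that $a+jw$ lies in the set for $j=0,\dots,n-1$. Then $\sum_i(e^{w^\top x_i})^j\,e^{a^\top x_i}q_i=0$ for these $j$. This is a Vandermonde system with distinct nodes, so all $q_i=0$. ∎

As Condition 1 fails, there is $r\ne0$ with $\sum_ir_i=0$ and $\sum_ir_ix_i=0$. By Claim C, $S:=\sum_ir_ie^{a^\top x_i}\ne0$ for some $a$. Let $\mu>0$ be the least eigenvalue of $\Psi^\top\Psi$. Multiply $r$ by a nonzero scalar so that $S>0$ and $\|r\|_\infty<\mu$.

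Put $z=[0;\mathbf 1]$, $u=(\Psi^\top\Psi)^{-1}z$ and $y_i=\Psi(z+r_iu)$. Let $L_0$ be the loss of the constant output $z$. A network with outputs $z+\delta_i$ has
$$
n(L-L_0)=\sum_i\big(\|\Psi\delta_i\|^2-2r_iz^\top\delta_i\big).\tag{8}
$$

**A local minimum with $l+1$ layers.** Choose the first $l$ layers arbitrarily. Set $\mathcal L_{l+1}=0$ and $\tilde{\mathcal A}_{l+1}=0$, and let $\mathcal W_{l+1}$ and $\mathcal A_{l+1}$ be the constant map $-\mathbf 1$. The output is $z$.

At all nearby parameters, $\mathcal M_{l+1}=0$ on the data. The lower coordinates of $\delta_i$ are therefore $e^{\tau_{ij}}-1$, where $\tau_{ij}=\tilde{\mathcal A}_{l+1}(x_i)_j$ is small. Since $\tilde{\mathcal A}_{l+1}$ is affine, $\sum_ir_i\tau_{ij}=0$ for each $j$. Thus (8) gives
$$
n(L-L_0)\ge\sum_{i,j}\Big[\mu(e^{\tau_{ij}}-1)^2-2r_i(e^{\tau_{ij}}-1-\tau_{ij})\Big].
$$
Each bracket equals $(\mu-r_i)\tau_{ij}^2+O(|\tau_{ij}|^3)$, which is nonnegative for small $\tau_{ij}$. So the point is a local minimum with loss $L_0$.

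**A better network with $l$ layers.** Set $\mathcal L_l=0$, $\mathcal A_l=0$ and $\mathcal W_l\equiv\mathbf 1$. Let every coordinate of $\tilde{\mathcal A}_l(x)$ be $a^\top x+\ln\varepsilon$. Then $\delta_i=\varepsilon e^{a^\top x_i}z$, and (8) equals $-2\varepsilon\|z\|^2S+O(\varepsilon^2)$. This is negative for small $\varepsilon>0$. ∎

### A.4 Proof of Theorem 4

Consider a local minimum. Multiplying $B$ by $e^{-t}$ and adding $t$ to every bias of $\tilde{\mathcal A}_{l+1}$ preserves all outputs and multiplies the penalty by $e^{-2t}$. Hence $B=0$.

Let $a^\top x+b$ be the first coordinate of $\tilde{\mathcal A}_{l+1}(x)$. Since $B=0$, changing $a$ affects neither the objective nor the $g_i$. A point sufficiently close to a local minimum and with the same value is again a local minimum. So, for all $a$ in an open set, the gradient with respect to the first column of $B$ vanishes:
$$
\frac{e^b}{n}\sum_{i=1}^ne^{a^\top x_i}g_i=0.
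$$
By Claim C all $g_i$ vanish, and Claim A applies. ∎

## B Prior Arts

### B.1 Eliminating Bad Local Minima

The penalized exponential neuron is due to Liang et al. (2018a), as is the fact that its output weight vanishes at local minima. Their proof continues with perturbations of all orders and a tensor lemma. Kawaguchi & Kaelbling (2020) treat vector outputs and differentiable convex losses, with one neuron per output. Their concise proof already uses perturbations that preserve the output, through a general "perturbable gradient basis" theorem and an analytic determinant.

Theorem 4 takes both ideas from these works. What we add is the direct argument, which also shows that one exponential unit shared by all outputs is enough. Sohl-Dickstein & Kawaguchi (2019) give a very short argument for a different construction, which multiplies the loss by an auxiliary factor and assumes that its minimum is zero. Zimmermann et al. (2026) obtain a guarantee for an unregularized linear skip in a shallow teacher–student model.

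### B.2 Independent Inputs and Kernel Perturbations

Linear independence of the inputs is a classical hypothesis (Gori & Tesi, 1992). Nguyen & Hein (2017) and Nouiehed & Razaviyayn (2018) use it for pyramidal networks whose weight matrices have full rank. Rank-one perturbations along a kernel come from the study of deep linear networks (Kawaguchi, 2016; Laurent & von Brecht, 2018; Zhang, 2019). They also appear in the linear-regression appendix of Xie et al. Claim B combines these two ideas in a single induction.

### B.3 Constructing Bad Local Minima

Liang et al. (2018a), citing Liang et al. (2018b), already note that an exponential neuron without a regularizer can leave bad local minima. Holding a piecewise linear unit on one branch, as we do in Theorems 1 and 3, is a standard way to construct such minima (Yun et al., 2018; Ding et al., 2019; Christof & Kowalczyk, 2022). That positive weights preserve convexity in the input is the principle behind input convex networks (Amos et al., 2017). We know of no earlier counterexample to the MCN depth theorem.
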